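# A Sharp Threshold on Inner Iterations for Computing Dominant Generalized Eigenspace

Claude

*Autonomous unpublished manuscript*

## Abstract

Scalable solvers for the top-$k$ generalized eigenspace of an $n\times n$ symmetric pair $(A,B)$ replace products with $B^{-1}$ by a few warm-started conjugate gradient (CG) steps. We determine how many steps global convergence from a random start requires. The answer is $\frac14\sqrt{\kappa(B)}\log n$, and the leading constant is asymptotically exact. Above this threshold, convergence is global and linear, even if the eigenvalue gap is superpolynomially small or the $k$-th eigenvalue is repeated. Below it, there are pairs with a constant gap on which the iterates converge, with probability tending to one, to a subspace orthogonal to the solution. The threshold is the same for every quasi-optimal Krylov solver. Below it, Barzilai–Borwein steps, LOBPCG and block Davidson can also return a wrong subspace, with a residual smaller than any prescribed power of $1/n$.

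## 1 INTRODUCTION

Canonical correlation analysis, discriminant analysis and many problems in scientific computing reduce to

$$\max_{X\in\mathbb R^{n\times k},\ X^\top BX=I}\ \tfrac12\operatorname{tr}(X^\top AX),\tag{1}$$

where $A$ is symmetric and $B$ is positive definite. When $B$ is too large to factor, each outer iteration approximates $B^{-1}AX_t$ by $m$ steps of an inner least-squares solver. The choice of $m$ governs the cost.

Xu and Li (2020) proposed a Riemannian algorithm of this kind, rgGenELinK. Their global convergence theorem uses Nesterov's method with $m=O(\sqrt{\kappa(B)}\log(\lambda_1/\Delta_\dagger))$, where $\Delta_\dagger$ is a structured eigenvalue gap. Their eigenspace experiments use four or ten CG steps. Since CG minimizes the inner error over the Krylov space, this substitution looks harmless.

We show that it is not, and find the number of steps that makes it safe.

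- **The gap hardly matters.** A relative inner error slightly below $n^{-1/2}$ suffices, even if errors are adversarial. The gap enters $m$ only through $\log\log(1/\Delta_\dagger)$.
- **The dimension does matter.** With fewer than about $\frac14\sqrt{\kappa(B)}\log n$ steps, CG can make saddle points of (1) attract all but a vanishing fraction of random starts. So can any inner tolerance between $n^{-1/2+\varepsilon}$ and $1/4$.
- **The inner solver is responsible.** False convergence persists under the standard accelerated outer iterations. In contrast, with a fixed polynomial solver and small steps, Riemannian gradient ascent converges almost surely.

The mechanism is as follows. A random start gives the dominant eigenspace a share of order $1/n$ of the squared gradient. An optimal residual polynomial spends its roots elsewhere, and may equal $2$ on that eigenspace. The solver then returns a very accurate gradient whose dominant component has the wrong sign. That component shrinks, so the next solve ignores it too.

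Section 2 reviews earlier work. Sections 3 and 4 describe the inner solvers and outer iterations. Section 5 states the results and Section 6 concludes. All proofs are in the supplementary material.

## 2 RELATED WORK

Global analyses usually treat the inner error as noise in a power method (Hardt and Price, 2014). Ge et al. (2016) used the warm start considered here in their GenELinK algorithm, and obtained inner counts of order $\sqrt{\kappa(B)}\log(n/\mathrm{gap})$ in its initial phase. Allen-Zhu and Li (2017) and Mai and Johansson (2019) accelerated the outer iteration. These results require an inner accuracy polynomial in the gap or the target error. They are sufficient conditions, and do not show that an actual solver fails without them.

Local theory points the other way. For $k=1$, any relative accuracy below one suffices once the Rayleigh quotient has passed the second eigenvalue (Knyazev and Neymeyr, 2009). Alimisis et al. (2024) give an often milder starting condition for a fixed preconditioner. Inner CG iterations are also used with LOBPCG (Knyazev et al., 2007). We know of no earlier lower bound on their number for convergence from a random start.

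Smooth first-order methods avoid strict saddles almost surely (Lee et al., 2019). That theory does not cover truncated CG, which in general is not differentiable at a zero right-hand side. Dragomir et al. (2026) randomize truncated CG to escape saddles in trust-region methods. There CG acts on an indefinite Hessian, whereas all our inner systems are positive definite.

We take the structured gap and the Martin potential from Xu and Li (2020). Path-length bounds with a square root of a logarithm appear for convex quadratics in Gupta et al. (2021). Gradient inequalities like Lemma 5.8 appear in Liu et al. (2019).

## 3 RIEMANNIAN GEOMETRY AND INNER SOLVERS

For the analysis, multiply all iterates by $B^{1/2}$ and put $S=B^{-1/2}AB^{-1/2}$. The constraint becomes $X^\top X=I$, and the Riemannian gradient of (1) becomes

$$R=SX-X\Theta,\qquad \Theta=X^\top SX.$$

The inner problem has solution $SX$ and warm start $X\Theta$. Write the solver's output as $X\Theta+Z$. Its *relative error* is $\|Z-R\|_F/\|R\|_F$. In the original variables, this is the factor by which the $B$-norm error is reduced.

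Fix $K\ge1$. We call an $m$-step solver *quasi-optimal* if, for some $k\times k$ matrices $C_i$ with $C_0=I$,

$$R-Z=\sum_{i=0}^mB^iRC_i,\qquad \|R-Z\|_F\le K\min_{\deg q\le m,\ q(0)=1}\|q(B)R\|_F.\tag{2}$$

The $C_i$ may depend on $R$ in any way. Columnwise CG and block CG satisfy (2) with $K=1$. MINRES satisfies it with $K=\sqrt{\kappa(B)}$.

If $\kappa(B)\le\kappa$, Chebyshev polynomials bound the relative error by $2K\varrho_\kappa^{-m}$, where

$$\varrho_\kappa=\frac{\sqrt\kappa+1}{\sqrt\kappa-1},\qquad \frac2{\sqrt\kappa}<\log\varrho_\kappa<\frac2{\sqrt{\kappa-1}}.\tag{3}$$

## 4 ALGORITHMS

The random start $X_0$ is an orthonormal basis of $\operatorname{col}(B^{1/2}W)$, where $W\in\mathbb R^{n\times k}$ is standard Gaussian. This is the initialization of Xu and Li (2020). We consider three updates.

**(G) Gradient update.** Put $G_t=(I-X_tX_t^\top)Z_t$ and apply Gram–Schmidt to $X_t+\alpha_tG_t$. This is rgGenELinK.

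**(P) Power update.** Orthonormalize $X_t(I+\alpha_t\Theta_t)+\alpha_tZ_t$. For constant $\alpha$, this is GenELinK applied to $(A+B/\alpha,B)$.

**(RR) Rayleigh–Ritz update.** Take the top $k$ Ritz vectors from the span of $X_t$, $Z_t$ and up to $\ell$ preceding iterates. The choices $\ell=0,1,\infty$ give block steepest ascent, LOBPCG and unrestarted block Davidson.

For (G), let $D=X_t-X_{t-1}$ and $F=G_t-G_{t-1}$. A *Barzilai–Borwein (BB) step* means any of

$$\frac{\|D\|_F^2}{|\langle D,F\rangle|},\qquad \frac{|\langle D,F\rangle|}{\|D\|_F^2},\qquad \frac{|\langle D,F\rangle|}{\|F\|_F^2},$$

computed in either the original or the transformed variables. The first two are the rules printed by Xu and Li.

## 5 ANALYSIS

**Structure of Solution Space.** Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $S$, not all equal, and let $k<n$. Put $\tau=(\lambda_k+\lambda_{k+1})/2$. Split the indices into classes $I_+,I_0,I_-$ by the sign of $\lambda_i-\tau$, and let $\Pi_\pm$ be the spectral projectors for $I_\pm$.

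Let $\Delta>0$ be the least distance between eigenvalues in different classes. This is the gap $\Delta_\dagger$ of Xu and Li. It equals $\lambda_k-\lambda_{k+1}$ whenever that number is positive.

**Potential Functions.** Fix an orthonormal top-$k$ eigenbasis $U$, and define

$$d(X)=\sum_{i\le k}\lambda_i-\operatorname{tr}\Theta,\qquad \sigma(X)=\sigma_{\min}(U^\top X),\qquad \psi(X)=-\log|\det U^\top X|.$$

The solutions of (1) are the zeros of $d$, and $2\psi$ is the squared Martin distance. We also use

$$c(X)=\min\Big\{\min_{x\in\operatorname{col}X}\|(I-\Pi_-)x\|,\ \min_{y\perp\operatorname{col}X}\|(I-\Pi_+)y\|\Big\},$$

where $x$ and $y$ range over unit vectors. Our main result is the following.

**Theorem 5.1 (threshold).** *Fix $k\ge1$, $\kappa\ge6$, $K\ge1$ and $\varepsilon\in(0,1)$, and let $n\to\infty$. Consider pairs with $\kappa(B)\le\kappa$ and eigenvalues normalized to lie in $[0,1]$. Run (P) or (G) from the random start, with a constant step $0<\alpha\le1/5$ and any quasi-optimal $m$-step solver.*

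*(a) Suppose that*
$$m\ge\tfrac{1+\varepsilon}4\sqrt\kappa\,\log n.$$
*For (G) with $k\ge2$, suppose also that $\alpha\le1/n$. Uniformly over pairs with $\Delta\ge\exp(-n^{\varepsilon/2})$, the following holds with probability $1-o(1)$. For every $\delta\in(0,1)$, we have $d(X_t)\le\delta$ after $O((\alpha\Delta)^{-1}\log(n/\delta))$ iterations.*

*(b) Suppose that*
$$2\le m\le\tfrac{1-\varepsilon}4\sqrt{\kappa-2}\,\log n.$$
*There is a pair with $\lambda_k-\lambda_{k+1}=2/3$ on which, with probability $1-o(1)$, $\operatorname{col}X_t$ converges to an invariant subspace orthogonal to $U$.*

Part (a) follows from a deterministic result that permits arbitrary inner errors.

**Theorem 5.2 (sufficient accuracy).** *Let the eigenvalues lie in $[0,1]$. Let $0<\sigma_0\le\min\{\sigma(X_0),1/2\}$ and $0<\delta_0\le1$. Run (P) with $0<\alpha\le\alpha_t\le1/4$ and relative errors at most*

$$\eta_0=\frac{\sigma_0}{32\sqrt{k\log(1/\sigma_0)\log(ek/\delta_0)}}.$$

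*Then, regardless of the gap,*

$$d(X_t)\le\max\Big\{\delta_0,\ \frac{16k\log(1/\sigma_0)}{\alpha(t+1)}\Big\}.$$

*If $\delta_0\le\Delta/4$, then also $d(X_t)\le ke^{-\alpha\Delta(t-t_0)/64}$ for all $t\ge t_0=\lceil6\log(1/\sigma_0)/(\alpha\Delta)\rceil$.*

*Both bounds hold for (G) with a constant step $\alpha$ and relative errors at most $\eta_0/4$, provided that either $\alpha\le\eta_0/2$, or $k=1$ and $\alpha\le1/5$.*

Part (b) follows from a result that permits arbitrary bounded step-sizes.

**Theorem 5.3 (wrong limit).** *Let $k,\kappa,K,\varepsilon,m$ be as in Theorem 5.1(b). There is a diagonal pair with $\kappa(B)\le\kappa$ and eigenvalues $1,0,-1/2$, the first of multiplicity $k$, such that the following holds with probability $1-o(1)$.*

*For every quasi-optimal $m$-step solver and all steps $\alpha_t\in(0,1]$ with $\sum_t\alpha_t=\infty$, the subspaces of (P) and (G) converge to a subspace of the eigenspace for $0$. The relative inner error at time $t$ is at most*

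$$n^{-1/2+\varepsilon}\prod_{i<t}(1-\alpha_i/4).$$

*There is also such a pair, with $\kappa(B)<4$, for columnwise CG stopped at any relative error tolerance in $[n^{-1/2+\varepsilon},1/4]$.*

Thus $n^{-1/2}$ is the critical inner tolerance, up to a factor $n^{o(1)}$. More elaborate outer iterations are deceived as well.

**Theorem 5.4 (false convergence).** *Let $k,\kappa,K,\varepsilon,m$ be as in Theorem 5.1(b), and fix $C>0$ and $\alpha_0\in(0,1)$. There is a diagonal pair with $\kappa(B)\le\kappa$, $\|S\|_2\le2$ and $\lambda_k-\lambda_{k+1}=1$ such that the following holds with probability $1-o(1)$.*

*With any quasi-optimal $m$-step solver, (RR) for every $\ell$, and (G) with initial step $\alpha_0$ followed by BB steps, reach in $O(1)$ iterations an iterate with*

$$\|R_t\|_F\le n^{-C}\qquad\text{and}\qquad\|U^\top X_t\|_F\le n^{-C}.$$

For comparison, we record a consequence of standard saddle-avoidance theory. It applies to gradient descent and Chebyshev iteration for every $m\ge1$.

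**Proposition 5.5.** *Suppose that $Z=(I-q(B))R$ for a fixed polynomial $q$ with $q<1$ on the spectrum of $B$. For every sufficiently small constant step, (G) satisfies $d(X_t)\to0$ almost surely.*

We now outline the proofs. Earlier analyses compare each error with the progress of a single step, which is proportional to the gap. We instead bound the sum of all errors. Because of the warm start, this sum is at most the relative error times the path length $\sum_t\alpha_t\|R_t\|_F$. The potentials $d$ and $\psi$ together control that length.

In the next three lemmas, the eigenvalues lie in $[0,1]$, $\alpha\le1/4$ and $\sigma(X)>0$. Let $X_+$ be the result of (P), and let $Y$ be its result when $Z=R$.

**Lemma 5.6.** *If the relative error is at most $1/(50\sqrt k)$, then $d(X_+)\le d(X)-\frac\alpha4\|R\|_F^2$.*

**Lemma 5.7.** *The exact step satisfies*

$$\sigma(Y)\ge\sigma(X),\qquad \psi(Y)\le\psi(X)-\tfrac\alpha4d(X),\qquad c(Y)\ge\min\{(1+\tfrac{\alpha\Delta}5)c(X),\tfrac12\}.$$

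*If $\xi=\alpha\|Z-R\|_F\le\sigma(Y)/2$, then*

$$\sigma(X_+)\ge\sigma(Y)-2\xi,\qquad c(X_+)\ge c(Y)-2\xi,\qquad \psi(X_+)\le\psi(Y)+\frac{3\sqrt k\,\xi}{\sigma(Y)}.$$

**Lemma 5.8.** *We have $c\ge\sigma$, $c^2\ge1-2d/\Delta$ and $\|R\|_F^2\ge\Delta c^2d$.*

The lower bounds use a residual polynomial that equals $2$ at one point and is stably determined by its roots.

**Lemma 5.9.** *For $m$ as in Theorem 5.1(b), there are distinct $\beta_1,\dots,\beta_m,b\in[1,\kappa]$ such that $q_*(x)=\prod_j(1-x/\beta_j)$ satisfies $q_*(b)=2$, and*

$$\sum_{j=1}^m|L_j(b)|=O(n^{(1-\varepsilon)/2}).$$

*Here $L_j$ is the Lagrange polynomial for $\beta_j$ on the nodes $0,\beta_1,\dots,\beta_m$.*

We end with three remarks.

**1)** Theorem 5.3 does not contradict the theorem of Xu and Li, which concerns Nesterov's method. It shows that their guarantee cannot be transferred to CG.

**2)** In Theorem 5.3 with a constant step, both the outer residual and the relative inner error decay geometrically. Monitoring them gives no warning, and a random restart fails again with high probability.

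**3)** The lower bounds are worst-case statements, and the two thresholds differ by the factor $\sqrt{1-2/\kappa}$. Theorem 5.4 concerns termination at polynomially small tolerances. It does not identify the limit of those methods if they are never stopped.

## 6 CONCLUSION

For warm-started generalized eigensolvers with a quasi-optimal inner solver, global convergence costs about $\frac14\sqrt{\kappa(B)}\log n$ inner steps. The logarithm of the gap in earlier analyses can be reduced to a double logarithm, while the logarithm of the dimension cannot be removed. It remains open whether the same number of steps suffices for BB steps and block LOBPCG.

## SUPPLEMENTARY MATERIAL

### A Upper Bounds

**Proof of Lemma 5.6.** Suppose that $X^\top V=0$ and $\operatorname{col}X_+=\operatorname{col}(X+V)$. With $J=(I+V^\top V)^{-1}$,

$$d(X)-d(X_+)=\operatorname{tr}((J-I)\Theta)+2\operatorname{tr}(JV^\top R)+\operatorname{tr}(JV^\top SV).$$

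Since $0\preceq I-J\preceq V^\top V$ and $0\preceq S\preceq I$,

$$d(X)-d(X_+)\ge2\langle V,R\rangle-2\|V\|_2^2\|V\|_F\|R\|_F-\|V\|_F^2.\tag{4}$$

For (P), we have

$$V=\alpha(I-XX^\top)Z(I+H)^{-1},\qquad H=\alpha\big(\Theta+X^\top(Z-R)\big).$$

The identity $R=(I-XX^\top)(S-I/2)X$ gives $\|R\|_2\le1/2$, so $\|Z-R\|_F\le0.01$. Hence $\|H\|_2\le0.26$ and $\|(I+H)^{-1}-I\|_2\le0.36$. It follows that $\|V-\alpha R\|_F\le\frac\alpha2\|R\|_F$ and $\|V\|_2\le0.2$. The right side of (4) is therefore at least $(1-0.12-0.5625)\alpha\|R\|_F^2$. ∎

**Proof of Lemma 5.7.** Put $M=I+\alpha S$. Then $\operatorname{col}Y=M\operatorname{col}X$ and $(\operatorname{col}Y)^\perp=M^{-1}(\operatorname{col}X)^\perp$.

Multiplication by $M$ does not increase $\|(I-UU^\top)x\|/\|U^\top x\|$. Thus $\sigma(Y)\ge\sigma(X)$.

Similarly, $M$ multiplies $\|\Pi_-x\|/\|(I-\Pi_-)x\|$ by at most $1-4\alpha\Delta/5$. The same holds for $M^{-1}$ and $\Pi_+$. Hence

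$$c(Y)^{-2}-1\le(1-4\alpha\Delta/5)\big(c(X)^{-2}-1\big).$$

This gives $c(Y)\ge c(X)$ in all cases, and $c(Y)\ge(1+\alpha\Delta/5)c(X)$ when $c(X)\le1/2$.

Let $s_1\ge\dots\ge s_k$ be the singular values of $MX$, and put $m_i=1+\alpha\lambda_i$. Interlacing gives $s_i\le m_i\le2$, so

$$\psi(X)-\psi(Y)=\sum_{i\le k}\log\frac{m_i}{s_i}\ge\frac18\sum_{i\le k}(m_i^2-s_i^2)\ge\frac\alpha4d(X).$$

The last step uses $\operatorname{tr}(X^\top S^2X)\le\sum_{i\le k}\lambda_i^2$.

For the second part, take $Y=MX(X^\top M^2X)^{-1/2}$. Since $M\succeq I$, we have $\operatorname{col}X_+=\operatorname{col}(Y+F)$ with $\|F\|_F\le\xi$. The largest principal angle between these subspaces has sine at most $\xi$. An orthogonal map within $2\xi$ of the identity therefore takes one to the other, and likewise for their complements. This proves the bounds on $\sigma$ and $c$.

Finally, put $D=(U^\top Y)^{-1}U^\top F$, so that $\|D\|_2\le1/2$. With $\|\cdot\|_*$ the nuclear norm,

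$$\psi(X_+)-\psi(Y)=-\log|\det(I+D)|+\sum_i\log\sigma_i(Y+F)\le2\|D\|_*+\|F\|_*.$$

This is at most $3\sqrt k\,\xi/\sigma(Y)$. ∎

**Proof of Lemma 5.8.** We have $UU^\top\preceq I-\Pi_-$ and $I-UU^\top\preceq I-\Pi_+$. Taking orthogonal complements preserves the largest principal angle, so $c\ge\sigma$.

Write $P=XX^\top$ in an eigenbasis of $S$. Let $Q_+$ be the principal submatrix of $I-P$ on $I_+$, and $Q_-$ that of $P$ on $I_-$. Then

$$1-c^2=\max_\pm\|Q_\pm\|_2,\qquad d=\sum_\pm\sum_{i\in I_\pm}|\lambda_i-\tau|(Q_\pm)_{ii}.$$

Each weight is at least $\Delta/2$, which gives the second claim.

For $i,j$ in different classes, $|\lambda_i-\lambda_j|=|\lambda_i-\tau|+|\lambda_j-\tau|\ge\Delta$. For $i\in I_\pm$, the identity $P^2=P$ gives $\sum_{j\notin I_\pm}P_{ij}^2=(Q_\pm-Q_\pm^2)_{ii}$. Therefore

$$\|R\|_F^2=\sum_{i<j}(\lambda_i-\lambda_j)^2P_{ij}^2\ge\Delta\sum_\pm\sum_{i\in I_\pm}|\lambda_i-\tau|(Q_\pm-Q_\pm^2)_{ii}\ge\Delta c^2d.\qquad∎$$

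**Proof of Theorem 5.2.** Write $d_t=d(X_t)$ and $\xi_t=\alpha_t\|Z_t-R_t\|_F$. Since $\eta_0\le1/(50\sqrt k)$, Lemma 5.6 applies at every step, and $d_t$ is nonincreasing. We claim that

$$\sum_{i\le t}\xi_i\le\sigma_0/4\qquad\text{whenever }d_t\ge\delta_0.\tag{5}$$

Suppose that $d_t\ge\delta_0$ and that (5) holds before time $t$. Applying Lemma 5.7 successively gives $\sigma(Y_i)\ge\sigma_0/2$ for $i\le t$, and

$$0\le\psi(Y_t)\le k\log(1/\sigma_0)+\tfrac32\sqrt k-\tfrac14\sum_{i\le t}\alpha_id_i.$$

Only errors before time $t$ enter this inequality. It implies

$$\sum_{i\le t}\alpha_id_i\le16k\log(1/\sigma_0).\tag{6}$$

Lemma 5.6 and $d_0\le k$ give

$$\sum_{i\le t}\frac{\alpha_i\|R_i\|_F^2}{d_i}\le4\sum_{i\le t}\frac{d_i-d_{i+1}}{d_i}\le4\Big(1+\log\frac{d_0}{d_t}\Big)\le4\log\frac{ek}{\delta_0}.$$

By Cauchy–Schwarz,

$$\sum_{i\le t}\alpha_i\|R_i\|_F\le8\sqrt{k\log(1/\sigma_0)\log(ek/\delta_0)}.$$

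Multiplying by $\eta_0$ proves (5). The first bound of the theorem follows from (6) and monotonicity.

For the second, put $b_t=\min\{\sigma_0(1+\alpha\Delta/5)^t,1/2\}$. Since $b_t\ge\sigma_0$, induction with Lemma 5.7 shows that, while $d_t\ge\delta_0$,

$$c(X_t)\ge b_t\Big(1-\frac2{\sigma_0}\sum_{i<t}\xi_i\Big)\ge\frac{b_t}2.$$

Once $d_t<\delta_0\le\Delta/4$, Lemma 5.8 gives $c(X_t)^2\ge1/2$. In either case, $c(X_t)\ge1/4$ for $t\ge t_0$. Lemmas 5.6 and 5.8 then give $d_{t+1}\le(1-\alpha\Delta/64)d_t$.

It remains to treat (G). Multiplying $X+\alpha G$ on the right by $I+\alpha\Theta$ gives (P) with $Z$ replaced by $G(I+\alpha\Theta)$. If $\alpha\le\eta_0/2$, its relative error is at most $\alpha+(1+\alpha)\eta_0/4\le\eta_0$. If $k=1$ and $\alpha\le1/5$, then (G) is (P) with $Z$ replaced by $G$ and step $\alpha/(1-\alpha\Theta)\in[\alpha,1/4]$. ∎

**Proof of Theorem 5.1(a).** The matrix $U^\top B^{1/2}W$ equals $(U^\top BU)^{1/2}W'$, where $W'$ is a standard Gaussian $k\times k$ matrix. Hence

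$$\sigma(X_0)\ge\frac{\sigma_{\min}(W')}{\sqrt\kappa\,\|W\|_2}\ge\frac1{\sqrt n\log n}=:\sigma_0$$

with probability $1-o(1)$, uniformly in the pair. Taking $\delta_0=\Delta/4$ gives $\eta_0\ge n^{-1/2-\varepsilon/4-o(1)}$. By (3), the relative errors are at most $2Kn^{-1/2-\varepsilon/2}$. For large $n$ this is below $\eta_0/4$, and also $1/n\le\eta_0/2$. Theorem 5.2 applies. ∎

**Proof of Proposition 5.5.** Normalize the eigenvalues to lie in $[0,1]$, and put $T=I-q(B)\succ0$. For small $\alpha$, the update is a local diffeomorphism of the compact Grassmannian.

The step is $V=\alpha(I-XX^\top)TR$. By (4), $d$ decreases by at least a positive constant times $\|R\|_F^2$, and hence by a positive constant times $\|R\|_F\|V\|_F$. For an analytic function, this descent condition forces a sequence with an accumulation point to converge (Absil et al., 2005). The limit has $R=0$.

At an invariant subspace, choose eigenbases $X,X_\perp$ with eigenvalue matrices $\Theta,\Lambda$. The derivative of the update is

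$$D\mapsto D+\alpha(X_\perp^\top TX_\perp)(\Lambda D-D\Theta).$$

If the subspace is not optimal, some $\Lambda-\Theta_{jj}I$ has a positive eigenvalue. By Sylvester's law of inertia, the derivative then has an eigenvalue above one. For a $C^1$ map with everywhere invertible derivative, the starts converging to such fixed points form a null set (Lee et al., 2019). ∎

### B Lower Bounds

Implied constants may depend on the fixed parameters of the theorem being proved. They do not depend on $n$ or $m$.

**Proof of Lemma 5.9.** By the strict inequality in (3), choose $\kappa'\in(1,\kappa-1)$ with $\log\varrho_{\kappa'}\le2/\sqrt{\kappa-2}$. Then $\varrho_{\kappa'}^m\le n^{(1-\varepsilon)/2}$.

Let $h$ be the largest even integer not exceeding $m$. With $T_h$ the Chebyshev polynomial, put

$$y(x)=\frac{\kappa'+1-2x}{\kappa'-1},\qquad \chi(x)=\frac{T_h(y(x))}{T_h(y(0))}.$$

Take $q_*=\chi$ for even $m$, and $q_*(x)=\chi(x)(1-x/\kappa)$ for odd $m$.

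We have $\chi(\kappa'+1)=1$. At any fixed point of $(\kappa'+1,\kappa)$, the value of $q_*$ tends to infinity with $m$. So for $m\ge m_0(\kappa)$ there is $b\in(\kappa'+1,\kappa)$ with $q_*(b)=2$. Moreover,

$$L_j(b)=\frac{b\,q_*(b)}{\beta_j(b-\beta_j)q_*'(\beta_j)}.$$

At its zeros, $T_h$ satisfies $|T_h'|\ge h$. Also $T_h(y(0))\le\varrho_{\kappa'}^h$. At each of the $h$ zeros of $\chi$, we therefore have $|q_*'(\beta_j)|=\Omega(h\varrho_{\kappa'}^{-h})$ and $b-\beta_j\ge1$. These nodes contribute $O(\varrho_{\kappa'}^h)$ in total. The node $\kappa$, if present, contributes $b\chi(b)/(\kappa\chi(\kappa))\le1$.

For $2\le m<m_0$, take $h$ distinct nodes close to $1$, and add $\kappa$ if $m$ is odd. Since $3^h(1-4/\kappa)\ge3$, we can ensure $q_*(4)>2$. Thus $q_*(b)=2$ for some $b\in(1,4)$. Only finitely many $m$ occur here, so the sum is $O(1)$. ∎

**The hard pairs.** Put

$$a=\varepsilon/6,\qquad \omega=n^{a-1/2}\log n,\qquad \nu=n^{-2a}\log n.$$

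Then $\omega\le\nu$ and $\omega\sum_j|L_j(b)|=O(\nu)$.

For a fixed integer $L$, choose $\theta_1,\dots,\theta_L\in[-2,-1/2]$. Define diagonal $S$ and $B$ by the following groups of coordinates, and put $A=BS$.

| Group $g$ | Eigenvalue $\lambda_g$ of $S$ | Eigenvalue $b_g$ of $B$ | Size |
|---|---|---|---|
| dominant, $*$ | $1$ | $b$ | $k$ |
| decoy, $\circ$ | $0$ | $\beta_1$ | the remaining $n-o(n)$ |
| bulk, $(j,l)$ for $j\le m$, $l\le L$ | $\theta_l$ | $\beta_j$ | $\lceil n^{1-2a}/\beta_j\rceil$ |

Both matrices are scalar on each group. Hence the rows of all iterates in group $g$ keep their columns in $\operatorname{col}W_g$, where $W_g$ is the corresponding part of $W$. In the orthonormal basis given by the polar factor of $W_g$, each group becomes a $k\times k$ block. The blocks of $B^{1/2}W$ are $(b_gW_g^\top W_g)^{1/2}$.

Place the decoy block first and write

$$X=\begin{pmatrix}I\\E\end{pmatrix}N.$$

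Let $E_g$ denote the blocks of $E$. By Chebyshev's inequality and a union bound over $O(\log n)$ groups, with probability $1-o(1)$,

$$E_{g,0}=s(I+o(1))\ \text{ uniformly over bulk groups},\qquad \|E_{*,0}\|=O(s\omega),\tag{7}$$

where $s\asymp n^{-a}$. All initial blocks are invertible almost surely. The rest of the argument is deterministic on this event.

Put $\bar E_g=E_{g,0}^{-1}E_g$. Define *apparent eigenvalues* by $\tilde\lambda_g=\lambda_g$ on the bulk and $\tilde\lambda_*=-1$.

**Lemma B.1 (sign reversal).** *Let $0<r\le1$ and $u=O(1)$. Suppose that:*

- *every bulk block satisfies $\|\bar E_g\|=O(r)$;*
- *for each $j$, some $l$ satisfies $\sigma_{\min}(\bar E_{(j,l)})=\Omega(r)$;*
- *$\|\bar E_*\|\le ur$.*

*Then $\|E\|^2=O(\nu r^2)$, and $\Theta$, $Z_\circ$ and $X^\top Z$ are $O(\|E\|^2)$. The relative inner error is $O(\omega u)$, and for $g\ne\circ$,*

$$Z_g=E_g\big[\tilde\lambda_gI+O(\nu(u+r^2))\big]N.\tag{8}$$

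*A step of (P) or (G) with $0<\alpha\le2$ gives*

$$\bar E_g^+=\bar E_g\big[(1+\alpha\tilde\lambda_g)I+O(\alpha\nu(u+r^2))\big].\tag{9}$$

*Proof.* By (7), $\|E\|^2=O(ms^2r^2)=O(\nu r^2)$. Thus $N$ has singular values $1+o(1)$ and $\Theta=O(\|E\|^2)$. The residual blocks are

$$R_\circ=-N\Theta,\qquad R_g=E_gN(\lambda_gI-\Theta).$$

In particular, $\|R_*\|=O(s\omega ur)$. For each $j$, some bulk residual block with $b_g=\beta_j$ has smallest singular value $\Omega(sr)$.

Put $Q(x)=\sum_ix^iC_i$, with $C_i$ from (2). The blocks of $R-Z$ are $R_gQ(b_g)$. Comparing with $q_*$ in (2) gives

$$\|R-Z\|_F\le2K\|R_*\|_F.$$

Hence the relative error and every $Q(\beta_j)$ are $O(\omega u)$. The polynomial $Q-q_*I$ has degree at most $m$ and vanishes at zero. Interpolation gives

$$Q(b)=2I+\sum_jL_j(b)Q(\beta_j)=2I+O(\nu u).$$

Substituting into $Z_g=R_g(I-Q(b_g))$ proves (8) and the bounds on $Z_\circ$ and $X^\top Z$.

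Before orthonormalization, either update has decoy block $N+O(\alpha\|E\|^2)$. Its other blocks are $E_g[(1+\alpha\tilde\lambda_g)I+O(\alpha\nu(u+r^2))]N$. Dividing on the right by the decoy block proves (9). ∎

**Proof of Theorem 5.3.** Take $L=1$ and $\theta_1=-1/2$. Put

$$r_t=\prod_{i<t}(1-\alpha_i/2),\qquad u_t=\prod_{i<t}(1-\alpha_i/4).$$

Then $r_t^2\le u_t$, and telescoping gives $\sum_t\alpha_tu_t\le4$. We prove by induction that

$$\|\bar E_{g,t}/r_t-I\|_2\le\tfrac12\ \text{ on the bulk},\qquad \|\bar E_{*,t}\|_2\le u_tr_t.$$

Both bounds hold at $t=0$. While they hold, Lemma B.1 applies with constants independent of $t$ and of the steps.

By (9), the dominant block is multiplied by a matrix of norm at most

$$1-\alpha_t+O(\alpha_t\nu)\le(1-\alpha_t/2)(1-\alpha_t/4)$$

for large $n$. On the bulk, $\bar E_{g,t+1}/r_{t+1}$ is a product of factors $I+O(\alpha_i\nu u_i)$, so it equals $I+O(\nu)$. This closes the induction.

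Since $r_t\to0$, we get $E_t\to0$, and the limit lies in the decoy eigenspace. The relative inner error is $O(\omega u_t)$, which is at most $n^{-1/2+\varepsilon}u_t$ for large $n$.

For the last assertion, take $m=2$, $(\beta_1,\beta_2)=(1,2)$ and $b=(3+\sqrt{17})/2<4$. Then $q_*(b)=2$. Along the trajectory above, each residual column has asymptotically equal weights at the eigenvalues $1$ and $2$ of $B$, and negligible weight at $b$. One CG step leaves squared relative error

$$\min_z\tfrac12\big[(1-z)^2+(1-2z)^2\big]+o(1)=\tfrac1{10}+o(1)>\tfrac1{16}.$$

Two steps leave relative error $O(\omega)$. Inductively, CG always stops after exactly two steps, and the preceding argument applies. ∎

**Proof of Theorem 5.1(b).** In Theorem 5.3, replace $S$ by $(2S+I)/3$, whose eigenvalues are $1,1/3,0$. A step $\alpha$ for the new matrix corresponds to the step $2\alpha/3$ in (G), or $2\alpha/(3+\alpha)$ in (P), for the old one. Condition (2) is unchanged. ∎

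**Proof of Theorem 5.4.** Put $\mu=n^{-a/2}$, so that $\sqrt\nu=o(\mu)$. Fix an integer $T>2C/a$, put $L=T+1$, and fix distinct $x_1,\dots,x_L\in[-1,1]$. Take $\theta_l=-1+\mu x_l$. With $x_{(j,l)}=x_l$ and $x_*=0$, every group $g\ne\circ$ satisfies

$$1+\tilde\lambda_g=\mu x_g.$$

For polynomials, put $\langle p,q\rangle=\sum_lp(x_l)q(x_l)$. This is an inner product in degrees at most $T$. In particular, monic polynomials of those degrees have $\max_l|p(x_l)|$ bounded away from zero.

*Rayleigh–Ritz updates.* We show, for $t\le T$, that

$$\bar E_{g,t}=\mu^t\big(p_t(x_g)I+o(1)\big)\tag{10}$$

uniformly in $g$, where $p_t$ is monic of degree $t$ and independent of $n$. This holds with $p_0=1$.

Given (10) up to time $t<T$, Lemma B.1 applies with $r=\mu^t$ and $u=O(1)$. Subtracting a right multiple of $X_t$ from $Z_tN^{-1}$ removes its decoy block. The remaining blocks are $Z'_g=E_{g,t}(\tilde\lambda_gI+O(\nu))$. Thus $E'=E_t+Z'$ satisfies

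$$\bar E'_g=\mu^{t+1}\big(x_gp_t(x_g)I+o(1)\big).$$

Let $\mathcal I$ consist of $t$ and the indices of the retained earlier iterates. The search space is spanned by $\binom I{E'}$ and $\binom0V$. Here $V$ has block columns $-Z'/\mu^t$ and $(E_i-E_t)/\mu^i$ for $i\in\mathcal I\setminus\{t\}$. Their blocks are $E_{g,0}(p_i(x_g)I+o(1))$.

Let $\Gamma$ be the Gram matrix of $(p_i)_{i\in\mathcal I}$, which is positive definite, and let $\gamma_i=\langle p_i,xp_t\rangle$. Write $S'$ for $S$ without its decoy block. By (7), the dominant block is negligible in the following products:

$$\begin{aligned}V^\top V&=ms^2(\Gamma\otimes I+o(1)),\\ V^\top S'V&=-ms^2(\Gamma\otimes I+o(1)),\\ V^\top S'E'&=-ms^2\mu^{t+1}(\gamma\otimes I+o(1)).\end{aligned}$$

Put $E''=E'-V(V^\top S'V)^{-1}V^\top S'E'$. It satisfies (10) at time $t+1$, with the monic polynomial

$$p_{t+1}=xp_t-\sum_{i\in\mathcal I}(\Gamma^{-1}\gamma)_ip_i.$$

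It remains to compare $E''$ with the Ritz space. Let $\hat V$ be an orthonormal basis of $\operatorname{col}V$. In the basis $\binom I{E''},\binom0{\hat V}$, the form $S$ is block diagonal, with blocks $O(\|E''\|^2)$ and $-I+o(1)$. The Gram matrix of this basis is $I+o(1)$. Hence the top $k$ Ritz values are $O(\|E''\|^2)$, and the others are $-1+o(1)$.

A top Ritz vector with value $\theta$ and coordinates $(y,z)$ satisfies

$$(\hat V^\top S'\hat V-\theta I)z=\theta\,\hat V^\top E''y.$$

So $z=O(\|E''\|^3)$, and the $k$ vectors $y$ are asymptotically orthonormal. Since $\|E''\|=O(s\sqrt m\,\mu^{t+1})$, we get $E_{t+1}=E''+VH$ with $H=o(\mu^{t+1})$. This proves (10) at time $t+1$, including for the dominant block.

*BB updates.* By (9), $\bar E_{g,1}=(1-\alpha_0)I+o(1)$. We show, for $1\le t\le T+1$, that

$$\bar E_{g,t}=(1-\alpha_0)\mu^{t-1}\big(p_{t-1}(x_g)I+o(1)\big),$$

where $p_{t-1}$ is monic of degree $t-1$ with bounded coefficients. We also show that $\alpha_t=1+O(\mu)$ for $1\le t\le T$.

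Assume the formula up to time $t\le T$, and the step estimate before time $t$. Let $\Pi$ set the decoy block to zero. Lemma B.1 and $\|E_i\|=o(\mu)$ give

$$G_i=-\Pi X_i+O(\mu\|E_i\|)\qquad(i\le t).$$

Since $X_i^\top G_i=0$, Gram–Schmidt changes $X_i+\alpha_iG_i$ by $O(\|G_i\|^2)$. The BB differences therefore satisfy

$$D=-\alpha_{t-1}\Pi X_{t-1}+O(\mu\|E_{t-1}\|),\qquad F=-D+O(\mu\|E_{t-1}\|).$$

Here $\|D\|\asymp\|E_{t-1}\|$. Every BB quotient is thus $1+O(\mu)$. This holds in either set of variables because $\kappa$ is fixed.

Write $\alpha_t=1+\mu\zeta_t$ with $\zeta_t=O(1)$. By (9),

$$\bar E_{g,t+1}=\mu\bar E_{g,t}\big((x_g-\zeta_t)I+o(1)\big).$$

Taking $p_t=(x-\zeta_t)p_{t-1}$ closes the induction.

In both cases, some iterate with $t\le T+1$ has $\|E_t\|=O(\mu^T)=o(n^{-C})$. Both $\|R_t\|_F$ and $\|U^\top X_t\|_F$ are $O(\|E_t\|)$, which proves the theorem. ∎
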